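# The Price of Distribution Calibration on Multi-Label Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-calibrated loss charges each labeling mistake according to its information content. Such a loss is itself unknown, and must be inferred from the training data. We determine what this costs when examples carry many labels and the taxonomy is an arbitrary directed acyclic graph. With $m$ examples, $2^d$ competing classifiers, a taxonomy of width $b$, and annotations of root-mean-square information $\sigma$, the optimal excess risk is of order $\sigma\sqrt{d/m}+(b\log m)/m$. The first term is exact up to a constant. The second is exact up to one logarithmic factor, and up to a constant when the width is proportional to the number of labels. No lower bound on the label probabilities is needed. This rate cannot be reached by estimating risks: every method that selects among the given classifiers pays $\sqrt{\sigma b/m}$. Our learner instead merges their predictions. The same idea gives a polynomial-time reduction to ordinary classification with fixed costs and independent examples, in which the calibration error enters only at second order.

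## 1 Introduction

Hierarchical classification is the task of annotating instances with labels that are arranged from the general to the specific. In many applications an instance has several labels and a label has several parents. A document about SOUNDTRACKS belongs under both MUSIC and FILM, and may also concern COPYRIGHT. A protein is annotated with a whole set of terms from the Gene Ontology, a directed acyclic graph with tens of thousands of nodes.

Counting wrong labels is a poor way to score such annotations, because the count depends on how finely the editors happened to divide each subject. Dekel [6] proposed to let the data set the scale. In his loss, the weight of a label is the negative logarithm of its probability given its parent. On a tree this gives the semantic distance of [11]. Clark and Radivojac [4] introduced the corresponding weights for multi-label annotations on directed acyclic graphs, under the name *information accretion*. These weights are used in the community assessment of protein function prediction [12].

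A learner that faces this loss does not know what its mistakes cost. [6] constructs a nearly unbiased estimator of the risk, up to an additive constant, and passes the estimated costs to a cost-sensitive learner. That paper leaves three matters open. It gives no guarantee for the learned classifier, because the estimated costs are dependent. Its bounds deteriorate when rare labels are predicted. Finally, it treats only single labels on trees, and names the removal of this restriction as its next goal.

We settle the statistical question behind all three. Suppose that we have $m$ examples and compete with $2^d$ classifiers. Let $\sigma^2$ be the second moment of the information content of an annotation, and let $b$ be the largest number of pairwise incomparable labels. We show that the optimal excess risk is of order

$$\sigma\sqrt{\frac dm}+\frac{b\log m}{m},$$

up to one logarithmic factor in the second term. The first term is the familiar cost of learning under a fixed loss of scale $\sigma$. The second is the price of calibration. It decays like $1/m$, and it does not involve the smallest label probability. It depends at most logarithmically on how many intermediate labels the editors have inserted.

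No improvement of the risk estimator can deliver this rate. We show that deciding which of just two classifiers is better costs $\sqrt{\sigma b/m}$, even when no label is rare. Thus selection needs about $\sigma b/\epsilon^2$ examples to reach excess risk $\epsilon$, while learning needs only $\sigma^2d/\epsilon^2+b/\epsilon$, ignoring logarithms. Our learner performs as well as the better classifier without finding out which one it is. This is possible because the best prediction for a known conditional distribution is the majority annotation, whatever the weights are. As a result, predictions that are good for different weights can be merged into one.

The optimality of the majority is known for trees [16] and for median graphs [2]. Predicting well for many losses at once is the subject of omniprediction [9, 14, 10], and our use of the minimax theorem follows that literature and Blackwell [3]. However, treating each plausible weight vector as a separate loss puts the number of labels under the square root. Estimated weights are also a standard example of a nuisance parameter. They affect weighted empirical risk minimization at first order [18], and the usual remedy is to minimize an orthogonalized loss [8]. Our lower bound for selection applies to the minimizer of any loss over the given class, orthogonalized or not.

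Sec. 2 defines the problem and Sec. 3 proves the lower bounds. Sec. 4 develops two tools, which Sec. 5 combines into the optimal learner. Sec. 6 presents the efficient reduction, and Sec. 7 discusses what remains open.

## 2 Problem Setting

A *taxonomy* is a directed acyclic graph on a set $\mathcal U$ of $k$ labels. We write $\pi(v)$ for the set of parents of $v$. We omit the universal root, so $\pi(v)$ may be empty. As in [7], some pairs of labels may also be declared *exclusive*. A set of labels is *admissible* if it contains the parents of each of its members and contains no exclusive pair. Let $\mathcal A$ be the family of admissible sets. The *width* $b$ is the size of the largest set of labels none of which is an ancestor of another.

We identify sets with their indicator vectors, write $u(A)=\sum_{v\in A}u_v$, and use $\odot$ for the coordinatewise product. Given nonnegative weights $u$, the loss of a prediction $a\in[0,1]^{\mathcal U}$ on the annotation $y\in\mathcal A$ is

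$$\ell_u(a,y)=\sum_v u_v|a_v-y_v|=u(y)+\langle u,\,a\odot(1-2y)\rangle .$$

A *classifier* maps an instance space $\mathcal X$ to $\mathcal A$. Learners may output randomized classifiers. Since the loss is affine in $a$, we represent a randomized prediction by its mean, a point of $\operatorname{conv}\mathcal A$.

Let $(X,Y)$ be drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal A$. Define

$$p_v=\Pr(v\in Y),\qquad \bar p_v=\Pr(\pi(v)\subseteq Y),\qquad w_v=\log(\bar p_v/p_v),$$

with $w_v=0$ for labels that never occur. Write $\mathcal R_u(f)=\mathbb E\,\ell_u(f(X),Y)$. The *calibrated risk* is $\mathcal R=\mathcal R_w$. In the terminology of [4], it is the sum of the remaining uncertainty and the misinformation. The *information content* of an annotation is $I(y)=w(y)$, and we set

$$\sigma(\mathcal D)=\sqrt{\mathbb E\,I(Y)^2}.$$

The setting of [6] is the special case of a tree in which siblings are exclusive and $Y$ always reaches a leaf. Admissible sets are then paths from the root, $b$ is the number of leaves, and $\ell_w$ is the calibrated tree distance. In that case the concavity of $x\mapsto\log^2(e+x)$ gives $\sigma(\mathcal D)\le\log(e+b)$.

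A learner receives a class $\mathcal F$ of classifiers and $m$ independent examples, and returns a classifier $h$. Its *excess risk* is $\mathbb E\,\mathcal R(h)-\inf_{f\in\mathcal F}\mathcal R(f)$. We let $d\ge1$ be a number such that $\mathcal F$ has at most $2^d$ distinct restrictions to any $m$ instances. For a finite class with at least two members we may take $d=\log_2|\mathcal F|$. If the functions $(x,v)\mapsto f_v(x)$ have VC dimension $D\ge1$, we may take $d=D\log_2(km+1)$. We make the usual measurability assumptions on infinite classes. The letter $c$ denotes a positive absolute constant that may change from line to line.

## 3 Two Limits on Learning with a Calibrated Loss

In this section the taxonomy has no exclusive pairs. Fix a set $G$ of $b$ pairwise incomparable labels. In all our constructions, annotations and competing classifiers consist of all proper ancestors of $G$ together with a subset of $G$, and we mention only that subset. Labels outside $G$ then have weight zero, and a label $v\in G$ that can occur has weight $\log(1/p_v)$.

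We use one standard fact [17]. If two sample distributions have Kullback–Leibler divergence at most $1/2$, then the two error probabilities of any test between them average at least $1/4$.

**Theorem 1.** *Fix any taxonomy of width $b$ without exclusive pairs. Let $1\le\sigma\le b$, let $1\le d\le m$ be an integer, and let $m\ge\max\{6,\,4b\log^2m\}$. There is a class of at most $2^d$ classifiers on which every learner, for some $\mathcal D$ with $\sigma(\mathcal D)\le\sigma$, has excess risk at least*

$$c\left(\sigma\sqrt{\frac dm}+\frac{b\log m}{m}\right).$$

*Proof.* It suffices to obtain each term separately.

For the first term, let $X$ be uniform on $d$ points, and let $\gamma=\frac18\sqrt{d/m}$. Take $\lfloor\sigma\rfloor$ labels from $G$. Given $X=x$, they are all present with probability $\frac12+\gamma\theta_x$ and all absent otherwise, where $\theta\in\{\pm1\}^d$. Their weights lie between $\log\frac85$ and $\log\frac83<1$, so $I(Y)\le\sigma$. Let $\mathcal F$ consist of the $2^d$ classifiers that predict all or none of these labels at each point.

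Flipping one $\theta_x$ changes the sample distribution by a divergence of at most $18\gamma^2m/d<\frac12$. For uniformly random $\theta$, the learner therefore disagrees with the best classifier on each point and each label with probability at least $1/4$. Its average excess risk is at least $\lfloor\sigma\rfloor\cdot\log\frac85\cdot2\gamma\cdot\frac14$.

For the second term, let $X$ be a random subset of $G$ that includes each label independently with probability $1/m$. Let $\mathcal F$ consist of $x\mapsto x$ and $x\mapsto\emptyset$. Under $\mathcal D_0$ we have $Y=X$, so $\sigma(\mathcal D_0)^2\le(2b/m)\log^2m\le\frac12$. The distribution $\mathcal D_{v,\epsilon}$ is the same, except that $v$ is erased from $Y$ with probability $1-\epsilon$. For small $\epsilon$,

$$\sigma(\mathcal D_{v,\epsilon})\le\sqrt{1/2}+\sqrt{\epsilon/m}\,\log(m/\epsilon)\le1 .$$

Let $\beta_v$ be the probability that no training instance contains $v$, that the test instance does, and that the learner predicts $v$. This probability is the same under $\mathcal D_0$ and $\mathcal D_{v,\epsilon}$. Under the latter, the learner has risk at least $(1-\epsilon)\beta_v\log(m/\epsilon)$, while $x\mapsto\emptyset$ has risk at most $1$. If some $\beta_v$ is positive, the excess risk is unbounded as $\epsilon\to0$. Otherwise, under $\mathcal D_0$ the learner misses each $v\in G$ with probability at least $(1-1/m)^m/m\ge1/(4m)$. Each miss costs $\log m$, and $x\mapsto x$ has risk zero. $\square$

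We will nearly match this bound. First we show that a broad family of methods cannot. Call a learner *selective* if every set that it predicts on an instance $x$ is contained in $f(x)$ for some $f\in\mathcal F$. A selective learner may minimize any estimate of the risk over $\mathcal F$. It may also randomize, use different classifiers on different instances, and back off to more general labels. The reduction of [6] is selective whenever its cost-sensitive learner returns a member of $\mathcal F$.

**Theorem 2.** *Fix any taxonomy of width $b\ge2$ without exclusive pairs, and let $1\le\sigma\le b\le m$. There is a class of two classifiers on which every selective learner has excess risk at least $c\sqrt{\sigma b/m}$ for some $\mathcal D$ with $\sigma(\mathcal D)\le\sigma$. Under this $\mathcal D$, every label that can occur has probability at least $7/8$.*

*Proof.* Use a single instance. Let $G_1,G_2\subseteq G$ be disjoint sets of size $s=\lfloor b/2\rfloor$, and let $f_i$ predict $G_i$. The annotation is $G_2$ with probability $\epsilon_1$, is $G_1$ with probability $\epsilon_2$, and is $G_1\cup G_2$ otherwise. The pair $(\epsilon_1,\epsilon_2)$ is one of the two orderings of $\epsilon$ and $(1+\gamma)\epsilon$, where

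$$\epsilon=\frac{\sigma}{16b},\qquad\gamma=\sqrt{\frac b{\sigma m}}\le1 .$$

Each label in $G_i$ has weight $-\log(1-\epsilon_i)\le4\epsilon$, so $I(Y)\le\sigma$. Moreover,

$$\mathcal R(f_i)=\mathbb E\,I(Y)-s\,\phi(\epsilon_i),\qquad\phi(x)=-(1-2x)\log(1-x).$$

Since $\phi'\ge\frac12$ on $[0,\frac18]$, the two risks differ by at least $s\epsilon\gamma/2\ge\sqrt{\sigma b/m}/96$. The ordering determines which risk is smaller. No subset of $G_i$ has a smaller risk than $G_i$ itself.

The two sample distributions have divergence $m\epsilon\gamma\log(1+\gamma)\le\frac1{16}$. Under one of them, the learner therefore predicts a subset of the worse set with probability at least $1/4$. $\square$

The same two distributions show that $\mathcal R(f_1)-\mathcal R(f_2)$ cannot be estimated with an error of smaller order than $\sqrt{\sigma b/m}$.

## 4 Merging Predictions and Estimating Weights

In the last example, a learner that is not selective can simply predict $G_1\cup G_2$. The following lemma provides a general way to combine predictions. Let $V\subseteq\mathcal U$ contain the parents of each of its members, and let $\mathcal A_V$ be the family of admissible subsets of $V$. Vectors in $\mathbb R^V$ are extended by zero to $\mathcal U$.

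**Lemma 3.** *For any weights $u^1,\dots,u^J\in\mathbb R_+^V$ and any predictions $a^1,\dots,a^J\in[0,1]^{\mathcal U}$, there is an $h\in\operatorname{conv}\mathcal A_V$ such that*

$$\sum_j\ell_{u^j}(h,y)\le\sum_j\ell_{u^j}(a^j,y)\qquad\text{for all }y\in\mathcal A. \tag{1}$$

*Proof.* By the minimax theorem, it suffices to satisfy (1) in expectation for an arbitrary fixed distribution of $y$. Take $h=\{v\in V:\Pr(v\in y)>\frac12\}$. A parent is at least as likely as its child, and two exclusive labels cannot both have probability above $\frac12$. Hence $h\in\mathcal A_V$. For each $v\in V$, the value $h_v$ minimizes $\mathbb E|a-y_v|$ over $a\in[0,1]$. $\square$

We call such an $h$ a *merge* of the pairs $(u^j,a^j)$.

Our second tool is an estimate of $w$, together with a norm in which its error is small. Take a *calibration sample* of $n\ge3$ annotations. Let $n_v$ count those that contain $v$, and let $\bar n_v$ count those that contain $\pi(v)$. From now on $V=\{v:n_v\ge1\}$. With $H_r=1+\frac12+\dots+\frac1r$ and $H_0=0$, define

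$$\hat w_v=H_{\bar n_v}-H_{n_v}\qquad(v\in V).$$

This is a count-based counterpart of the harmonic estimator in [6]. We will analyze it as a Nelson–Aalen estimator [1].

By Dilworth's theorem, we can partition $\mathcal U$ into $b$ *chains*, in each of which every label is an ancestor of the next. Fix such a partition in advance. Let $P_v$ be the initial segment of the chain of $v$ that ends at $v$. A *block* of a chain $C$ consists of its labels in positions $a2^i+1,\dots,(a+1)2^i$, for integers $a,i\ge0$ with $(a+1)2^i\le|C|$. There are $L_C=1+\lfloor\log_2|C|\rfloor$ block sizes, and each initial segment is a disjoint union of at most $L_C$ blocks.

Let $V_j=\{v:2^j\le n_v<2^{j+1}\}$, and define

$$\|u\|^2=\sum_C\|u\|_C^2,\qquad\|u\|_C^2=\sum_{Q\text{ a block of }C}\ \sum_{j\ge0}2^j\,u(Q\cap V_j)^2 .$$

Singletons are blocks, so this is a Euclidean norm on $\mathbb R^V$. Let $\|\cdot\|_*$ be its dual. Both norms ignore coordinates outside $V$. Finally, define the compact convex set

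$$\mathcal W=\Big\{u\in\mathbb R_+^V:\ u(P_v)\le2\hat w(P_v)+\frac{6\log n}{n_v}\ \text{ for all }v\in V\Big\},$$

which contains $\hat w$, and the quantities

$$B(y)=\max_{u\in\mathcal W}u(y),\qquad\xi(y)=\big(B(y)-4I(y)\big)_+,\qquad\Gamma(y)=\max_{A\in\mathcal A,\ A\subseteq y}\|A\|_* .$$

**Lemma 4.** *Let $K=\min\{k,\,b\log(kn)\}\log n$, and let $Y$ be independent of the calibration sample. There is a sample-dependent $w^*\in\mathcal W$ such that $\mathbb E\|w^*-\hat w\|^2\le cK$ and each of*

$$\mathbb E\,\Gamma(Y)^2,\qquad\mathbb E\,\xi(Y),\qquad\mathbb E\sum_{v\in V}|w_v^*-w_v|,\qquad\mathbb E\,w(Y\setminus V)$$

*is at most $cK/n$.*

*Proof.* We bound the contribution of one chain $C=(v_1,v_2,\dots)$ at a time.

*A death process.* The events

$$\{\pi(v_1)\subseteq Y\}\supseteq\{v_1\in Y\}\supseteq\{\pi(v_2)\subseteq Y\}\supseteq\cdots$$

are nested. We can therefore attach to each annotation a standard exponential variable $Z$ such that, for all $v\in C$,

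$$\pi(v)\subseteq Y\iff Z>\log(1/\bar p_v),\qquad v\in Y\iff Z>\log(1/p_v).$$

The intervals $J_v=(\log(1/\bar p_v),\,\log(1/p_v)]$ are disjoint and have lengths $w_v$. We take $J_v=\emptyset$ if $p_v=0$.

Let $N(t)$ count the calibration examples with $Z>t$. This process moves from $r$ to $r-1$ at rate $r$. Let $\tau_r$ be the first time at which $N(t)<r$. Then $n_v\ge r$ exactly when $\log(1/p_v)<\tau_r$.

Let $\Lambda$ be the measure that puts mass $1/r$ at the time of the jump from $r$ to $r-1$. Then $\hat w_v=\Lambda(J_v)$ for $v\in C\cap V$. For a fixed $Q\subseteq C$, write $J_Q(t)=[0,t]\cap\bigcup_{v\in Q}J_v$. The jumps of $\Lambda$ have size $1/N$ and rate $N$. Hence

$$M_Q(t)=\Lambda(J_Q(t))-|J_Q(t)|,$$

stopped at $\tau_1$, is a square-integrable martingale with predictable variation $\int_{J_Q(t)}ds/N(s)$.

*The estimation error.* The set $Q\cap V_j$ consists of consecutive labels of a block $Q$. Thus $(\hat w-w)(Q\cap V_j)$ is a difference of two values of $M_Q$ at times before $\tau_{2^j}$. By Doob's inequality, its expected square is at most

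$$16\,\mathbb E\int_{J_Q(\tau_{2^j})}\frac{ds}{N(s)} .$$

Blocks of one size are disjoint, and $N$ spends expected time $1/r$ in state $r$. Summing over the blocks of one size therefore gives at most $16\sum_{r\ge2^j}r^{-2}\le32\cdot2^{-j}$. Summing over sizes and over $j$,

$$\mathbb E\|w-\hat w\|_C^2\le32L_C(1+\log_2n). \tag{2}$$

*The dual norm.* Let $\kappa_C(y)=\max\{1/n_v:v\in y\cap C\cap V\}$, or $0$ if this set is empty. For a binomial count,

$$\mathbb E\big[1_{v\in V}/n_v\big]\le2\,\mathbb E\big[1/(n_v+1)\big]\le\frac2{np_v}, \tag{3}$$

so $\mathbb E\,\kappa_C(Y)\le2|C|/n$. If $Z$ is attached to the fresh annotation $Y$, we also have $\kappa_C(Y)\le1/\max\{1,N(Z)\}$, and $N(Z)$ is uniform on $\{0,\dots,n\}$. Together these give

$$\mathbb E\,\kappa_C(Y)\le\frac{c\min\{|C|,\log n\}}n. \tag{4}$$

An admissible $A\subseteq y$ meets $C$ in an initial segment. Split this segment into at most $L_C$ blocks, and split each block according to the sets $V_j$. Only indices with $2^{-j}<2\kappa_C(y)$ occur, and the sum of $2^{-j}$ over these indices is at most $4\kappa_C(y)$. The Cauchy–Schwarz inequality gives

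$$\Gamma(y)^2\le4\sum_CL_C\,\kappa_C(y). \tag{5}$$

*The constraint set.* Fix $r\le n$. Before time $\tau_r$ we have $r/N\le1$. On $[0,1]$ we have $e^x-1\le2x$ and $1-e^{-x}\ge x/2$. It follows that

$$\exp\big(r\Lambda(J_C(t))-2r|J_C(t)|\big)\qquad\text{and}\qquad\exp\big(\tfrac r2|J_C(t)|-r\Lambda(J_C(t))\big),$$

stopped at $\tau_r$, are supermartingales that start at $1$. Each exceeds $n^3$ with probability at most $n^{-3}$. Take a union bound over $r$. With probability at least $1-2n^{-2}$, every $v\in C\cap V$ satisfies

$$\hat w(P_v)\le2w(P_v)+\frac{3\log n}{n_v},\qquad w(P_v)\le2\hat w(P_v)+\frac{6\log n}{n_v}.$$

Call $C$ *good* if this holds, and *bad* otherwise. Let $w^*\in\mathbb R^V$ agree with $w$ on good chains and with $\hat w$ on bad chains. Then $w^*\in\mathcal W$ and $\|w^*-\hat w\|\le\|w-\hat w\|$.

A bad chain contributes at most $\tau_1+H_n$ to $\sum_{v\in V}|w^*_v-w_v|$. The variable $\tau_1$ has mean $H_n$ and variance less than $2$. By Cauchy–Schwarz, the expected contribution is at most $c(\log n)/n$.

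Next, let $u\in\mathcal W$. On a good chain, $u(y\cap C)\le4w(y\cap C)+12\kappa_C(y)\log n$. On any chain, $u(y\cap C)\le2H_n+6\log n$. Therefore

$$\mathbb E\,\xi(Y)\le c\log n\sum_C\big(\mathbb E\,\kappa_C(Y)+n^{-2}\big). \tag{6}$$

*Unseen labels.* If $Y$ contains a label of $C\setminus V$, then $Z>\tau_1$. Also $w(Y\cap C)\le Z$. By symmetry among the $n+1$ exponential variables,

$$\mathbb E\,w\big((Y\cap C)\setminus V\big)\le\mathbb E\big[Z\,1_{Z>\tau_1}\big]=\frac{H_{n+1}}{n+1}.$$

The lemma now follows by summing over chains and using (2), (4), (5) and (6), because

$$\sum_C\big(L_C+\min\{|C|,\log n\}\big)\le c\min\{k,\,b\log(kn)\}.\qquad\square$$

## 5 Learning at the Optimal Rate

Our learner runs an online procedure against a panel of critics, one for each $f\in\mathcal F$. The critic of $f$ searches for weights under which the learner does worse than $f$. The learner gives more influence to successful critics, and merges their predictions. The number of critics determines the first term of the rate. Each critic starts its search at $\hat w$, which is already close to the truth, and this is why the searches contribute only to the second term.

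Two adjustments are needed. A classifier may predict rare and expensive labels far more often than they occur. To keep such predictions out of our bounds, we use optimistic updates [15], which anticipate the outcome $y=\emptyset$. The unanticipated part of each update then involves only labels that really occur. In addition, $\sigma(\mathcal D)$ is unknown, so we tune the learning rate as in [5]. Define

$$\operatorname{step}(z,g)=\arg\max_{u\in\mathcal W}\Big\{\langle u,g\rangle-\tfrac12\|u-z\|^2\Big\}.$$

The procedure appears in Fig. 1.

---

INPUTS: a calibration sample, instances $x_1,\dots,x_n$, a class $\mathcal F$, a number $d$.

Keep one member of $\mathcal F$ for each restriction to $x_1,\dots,x_n$. Set $z_1^f=\hat w$, $s_0^f=0$ and $\Delta_0=0$.

For $t=1,\dots,n$:

1. Set $\lambda_t=d/(1+\Delta_{t-1})$.
2. Find a prediction $h_t$, weights $u_t^f$, and a distribution $\rho_t$ over $\mathcal F$ such that
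   - $u_t^f=\operatorname{step}\big(z_t^f,\,h_t-f(x_t)\big)$,
   - $\rho_t(f)\propto\exp\big(\lambda_ts_{t-1}^f+\lambda_t\langle u_t^f,\,h_t-f(x_t)\rangle\big)$,
   - $h_t$ is a merge of the pairs $\big(\rho_t(f)u_t^f,\,f(x_t)\big)$.
3. Predict $h_t$ and receive $y_t$.
4. Set $g_t^f=(h_t-f(x_t))\odot(1-2y_t)$ and $r_t^f=\langle u_t^f,g_t^f\rangle$.
5. Set $z_{t+1}^f=\operatorname{step}(z_t^f,g_t^f)$ and $s_t^f=s_{t-1}^f+r_t^f$.
6. Set $\gamma_t=\min\{2\lambda_tB(y_t)^2,\,4B(y_t)\}$ and $\Delta_t=\Delta_{t-1}+\gamma_t$.

Figure 1: Learning against a panel of critics.

---

Step 2 always has a solution. Its first two conditions define $u_t^f$ and $\rho_t$ as continuous functions of a candidate $h\in\operatorname{conv}\mathcal A_V$. The corresponding set of merges is nonempty by Lemma 3. It is convex, and it has a closed graph as a function of $h$. Kakutani's theorem gives a fixed point.

To learn from $m$ examples, put $n=\lfloor m/2\rfloor$. Use $n$ examples for calibration, and call another $n$ examples $(x_1,y_1),\dots,(x_n,y_n)$. To classify a new instance $x$, choose $t$ uniformly from $\{1,\dots,n\}$, replace $x_t$ by $x$, run Fig. 1 up to round $t$, and predict $h_t$.

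**Theorem 5.** *For every taxonomy, every class $\mathcal F$, every distribution $\mathcal D$ and every $m\ge6$, this learner has excess risk at most*

$$c\left(\sigma(\mathcal D)\sqrt{\frac dm}+\frac{\min\{k,\,b\log(km)\}\,\log m}{m}\right).$$

*Proof.* Replacing one example by the test example leaves the sequence i.i.d. The learner's expected risk is therefore $\frac1n\mathbb E\sum_t\ell_w(h_t,y_t)$, where Fig. 1 is run on $n$ independent examples. We bound the scores $s_n^f$, and then compare them with the true regret.

*The scores are small.* Fix a round and omit its index. Write $r^f=\mu^f+\nu^f$, where

$$\mu^f=\langle u^f,\,h-f(x)\rangle,\qquad\nu^f=-2\langle u^f,\,(h-f(x))\odot y\rangle .$$

Then $|\nu^f|\le2B(y)$. Let $q$ be the distribution with $q(f)\propto\exp(\lambda s_{t-1}^f)$, so that $\rho\propto qe^{\lambda\mu}$. We have

$$\log\mathbb E_qe^{\lambda r}=\log\mathbb E_qe^{\lambda\mu}+\log\mathbb E_\rho e^{\lambda\nu}.$$

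The first term on the right equals $\lambda\mathbb E_\rho\mu-\mathrm{KL}(\rho\|q)$, which is at most $\lambda\mathbb E_\rho\mu$. The second is at most $\lambda\mathbb E_\rho\nu+\lambda\gamma_t$, by Hoeffding's lemma and by the bound $\nu^f-\mathbb E_\rho\nu\le4B(y)$. Since $h$ is a merge, $\mathbb E_\rho r\le0$. Hence

$$\frac1{\lambda}\log\mathbb E_qe^{\lambda r}\le\gamma_t. \tag{7}$$

Let $\Phi_t(\lambda)=\frac1\lambda\log\big(\frac1{|\mathcal F|}\sum_fe^{\lambda s_t^f}\big)$, with $\mathcal F$ the retained finite class. This function is nondecreasing in $\lambda$, and $\lambda_t$ is nonincreasing in $t$. Eq. (7) says that $\Phi_t(\lambda_t)\le\Phi_{t-1}(\lambda_t)+\gamma_t$. Thus $\Phi_n(\lambda_n)\le\Delta_n$, and for every $f$,

$$s_n^f\le\Delta_n+d/\lambda_n\le1+2\Delta_n .$$

To bound $\Delta_n$, split the rounds in two. If $B(y_t)>8I(y_t)$, then $B(y_t)\le2\xi(y_t)$ and so $\gamma_t\le8\xi(y_t)$. Let $\Delta'_t$ be the sum of $\gamma_i$ over the other rounds $i\le t$. In each such round, $\Delta'_{t-1}\le d/\lambda_t$ gives

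$$(\Delta'_t)^2-(\Delta'_{t-1})^2=2\gamma_t\Delta'_{t-1}+\gamma_t^2\le(4d+16)B(y_t)^2\le1280\,d\,I(y_t)^2 .$$

Consequently,

$$s_n^f\le1+72\sqrt{d\sum\nolimits_tI(y_t)^2}+16\sum\nolimits_t\xi(y_t). \tag{8}$$

*Each critic competes with $w^*$.* The optimality condition for $z^+=\operatorname{step}(z,g)$ gives, for all $u\in\mathcal W$,

$$\langle u-z^+,g\rangle\le\tfrac12\|u-z\|^2-\tfrac12\|u-z^+\|^2-\tfrac12\|z^+-z\|^2 .$$

Fix $f$, omit its superscript, and put $\tilde g_t=h_t-f(x_t)$. Apply this inequality to $z_{t+1}=\operatorname{step}(z_t,g_t)$ with $u=w^*$. Apply it also to $u_t=\operatorname{step}(z_t,\tilde g_t)$ with $u=z_{t+1}$. Add the two results to

$$\langle z_{t+1}-u_t,\,g_t-\tilde g_t\rangle\le\tfrac12\|z_{t+1}-u_t\|^2+\tfrac12\|g_t-\tilde g_t\|_*^2 .$$

This yields

$$\langle w^*-u_t,\,g_t\rangle\le\tfrac12\|w^*-z_t\|^2-\tfrac12\|w^*-z_{t+1}\|^2+\tfrac12\|g_t-\tilde g_t\|_*^2 .$$

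Now $g_t-\tilde g_t=2f(x_t)\odot y_t-2h_t\odot y_t$. Both products are convex combinations of admissible subsets of $y_t$, so $\|g_t-\tilde g_t\|_*\le4\Gamma(y_t)$. Summing over rounds,

$$\sum_t\langle w^*,g_t^f\rangle\le s_n^f+\tfrac12\|w^*-\hat w\|^2+8\sum_t\Gamma(y_t)^2. \tag{9}$$

*Conclusion.* The prediction $h_t$ vanishes outside $V$, and the entries of $g_t^f$ lie in $[-1,1]$. Hence

$$\ell_w(h_t,y_t)-\ell_w(f(x_t),y_t)\le\langle w^*,g_t^f\rangle+\sum_{v\in V}|w_v^*-w_v|+w(y_t\setminus V).$$

Every member of the original class agrees with a retained one on $x_1,\dots,x_n$, so these bounds apply to it as well. Sum over $t$, apply (8) and (9), divide by $n$, and take expectations. Jensen's inequality and Lemma 4 bound the result by $72\,\sigma(\mathcal D)\sqrt{d/n}+cK/n$. $\square$

In the range of Theorem 1, the two bounds agree on every taxonomy up to a factor $\log(km)$ in the second term. They agree up to constants whenever $k=O(b)$, for instance when a constant fraction of the labels are leaves. For the single-label trees of [6], Theorem 5 gives excess risk $O\big(\log(e+b)\sqrt{d/m}+(k\log m)/m\big)$, however rare the predicted labels are.

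The gap to Theorem 2 is polynomial. With two classifiers, $\sigma=1$, $k=O(b)$ and $m=b^2$, our learner has excess risk $O((\log b)/b)$. Every selective learner has worst-case excess risk $\Omega(1/\sqrt b)$.

## 6 Reducing Calibrated Classification to Fixed-Cost Classification

The learner of Sec. 5 enumerates $\mathcal F$ and solves a fixed-point problem. We now give a reduction that avoids both and can use any existing learning algorithms. We split $w$ into a known lower estimate and a small unknown remainder. A fixed-cost learner handles the known part. For the remainder we train one binary classifier per label, which requires no weights at all. We then learn how to merge the two. Fig. 2 gives the details.

---

INPUTS: independent samples $S_1,S_2,S_3$, with $|S_1|=|S_3|=n\ge3$.

1. Use $S_1$ as the calibration sample. Set $w_v^-=\big(\hat w_v-2\sqrt{(\log n)/n_v}\big)_+$ for $v\in V$, and $w^-_v=0$ otherwise.
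2. Using $S_2$, train a classifier $f_0$ for the fixed loss $\ell_{w^-}$.
3. Using $S_2$ alone, train a binary classifier $g_v$ for each label $v$. Their joint prediction $g$ need not be admissible.
4. Set $\delta_1=0\in\mathbb R^V$. For the examples $(x_t,y_t)$ of $S_3$ in turn:
   - let $h_t(x)$ be a merge of $(w^-,f_0(x))$ and $(\delta_t,g(x))$;
   - for $v\in V$, set $r_{t,v}=|h_{t,v}(x_t)-y_{t,v}|-|g_v(x_t)-y_{t,v}|$ and $\delta_{t+1,v}=(\delta_{t,v}+r_{t,v}/n_v)_+$.

OUTPUT: $h=\frac1n\sum_th_t$.

Figure 2: A reduction from calibrated classification to fixed-cost classification.

---

Given $S_1$, the algorithms in steps 2 and 3 see independent examples and a fixed loss, so their usual guarantees apply unchanged.

Merges can be computed in polynomial time in the two main settings. For single-label trees, $|\mathcal A|=k+1$ and (1) is a small linear program. For a directed acyclic graph without exclusive pairs, isotonic regression suffices. This operation was used in [13] to reconcile predictions with an ontology.

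To see that it gives a merge, minimize $\sum_j\sum_vu_v^j(h_v-a_v^j)^2$ over the vectors $h\in\mathbb R^V$ in which no child exceeds a parent. By clipping, we can take the minimizer in $[0,1]^V$. Thresholding it at a uniformly random level shows that it lies in $\operatorname{conv}\mathcal A_V$. The directions $y\in\mathcal A$ and $\pm\mathbf 1$ are feasible. Therefore the vector $\sum_ju^j\odot(h-a^j)$ has a nonnegative inner product with $y$ and is orthogonal to $\mathbf 1$. Its inner product with $1-2y$ is then nonpositive, which is (1).

Write $e_v(f)=\mathbb E|f_v(X)-Y_v|$ for the error on label $v$. Never predicting $v$ gives error $p_v$.

**Theorem 6.** *Let $f$ be any classifier, and let $\epsilon_v=\big(\mathbb E\,e_v(g)-\min\{e_v(f),p_v\}\big)_+$. The output of Fig. 2 satisfies*

$$\mathbb E\,\mathcal R(h)-\mathcal R(f)\ \le\ \mathbb E\big[\mathcal R_{w^-}(f_0)-\mathcal R_{w^-}(f)\big]+c\sum_v\epsilon_v\sqrt{\frac{\log n}{1+np_v}}+\frac{ck\log n}n .$$

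*Proof.* For $v\in V$, put $\delta_v=(w_v-w_v^-)_+$ and $\zeta_v=(w_v^--w_v)_+$. Set both to zero outside $V$. Then

$$\mathcal R(h)-\mathcal R(f)\le\sum_{v\in V}(w_v^-+\delta_v)\big(e_v(h)-e_v(f)\big)+\sum_v\zeta_v+\sum_{v\notin V}w_vp_v. \tag{10}$$

By Lemma 4, the last sum has expectation at most $ck(\log n)/n$.

We next show that $\mathbb E\,\zeta_v\le1/n$. Condition on $\bar n_v$, and follow the death process of Lemma 4 from the left end of $J_v$. Its holding time in state $i$ is $\omega_i/i$, where the $\omega_i$ are independent standard exponentials. On the event $n_v=r$,

$$\hat w_v-w_v\le T_r:=\sum_{i=r+1}^{\bar n_v}\frac{1-\omega_i}i .$$

For $\theta\ge0$ we have $\mathbb Ee^{\theta(1-\omega_i)}=e^\theta/(1+\theta)\le e^{\theta^2/2}$. Since $\sum_{i>r}i^{-2}\le1/r$, it follows that $\Pr(T_r>x)\le e^{-rx^2/2}$ for $x\ge0$. Integrating gives $\mathbb E\big(T_r-2\sqrt{(\log n)/r}\big)_+\le n^{-2}$. Summing over $r=1,\dots,n$ proves the claim.

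It remains to bound the first sum in (10). Fix $v\in V$ and put $\eta=1/n_v$. For any $a\ge0$ we have $(\delta_{t+1,v}-a)^2\le(\delta_{t,v}+\eta r_{t,v}-a)^2$. Expanding and summing,

$$\sum_t(a-\delta_{t,v})\,r_{t,v}\le\frac{a^2}{2\eta}+\frac\eta2\sum_tr_{t,v}^2 .$$

Moreover, $r_{t,v}^2\le|r_{t,v}|\le r_{t,v}+2|g_v(x_t)-y_{t,v}|$. With $a=\delta_v+\eta/2$, the term $\frac\eta2\sum_tr_{t,v}$ cancels from both sides, and

$$\sum_t(\delta_v-\delta_{t,v})\,r_{t,v}\le n_v\delta_v^2+1+\frac1{n_v}\sum_t|g_v(x_t)-y_{t,v}|. \tag{11}$$

Since $h_t(x_t)$ is a merge,

$$\ell_{w^-}(h_t(x_t),y_t)-\ell_{w^-}(f_0(x_t),y_t)+\sum_{v\in V}\delta_{t,v}r_{t,v}\le0 .$$

Sum this over $t$, add (11) for all $v\in V$, and divide by $n$. The classifier $h_t$ is independent of $(x_t,y_t)$. Taking the expectation over $S_3$, we find that the first sum in (10) is on average at most

$$\mathcal R_{w^-}(f_0)-\mathcal R_{w^-}(f)+\sum_{v\in V}\Big[\delta_v\big(e_v(g)-e_v(f)\big)+\frac{e_v(g)}{n_v}+\frac{n_v\delta_v^2+1}n\Big].$$

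The classifier $g$ is independent of $S_1$. Averaging over $S_2$ therefore bounds each bracket by

$$\Big(\delta_v+\frac1{n_v}\Big)\epsilon_v+\frac{p_v}{n_v}+\frac{n_v\delta_v^2+1}n .$$

Finally, we average over $S_1$. We have $\delta_v\le|w_v-\hat w_v|+2\sqrt{(\log n)/n_v}$. Eq. (2) holds for any chain, and applying it to the chain $\{v\}$ gives $\mathbb E[n_v\delta_v^2]\le c\log n$. Eq. (3) gives $\mathbb E[1_{v\in V}/n_v]\le3/(1+np_v)$. Hence the last two terms contribute at most $c(\log n)/n$. By Cauchy–Schwarz, the first contributes at most $c\,\epsilon_v\sqrt{(\log n)/(1+np_v)}$. $\square$

The regret of the fixed-cost learner enters with coefficient exactly one. The calibration error appears only when squared or when multiplied by another error. For example, suppose that the binary learners have the usual small-loss guarantee $\epsilon_v\le\sqrt{p_vd_v/n}+d_v/n$, with complexity parameters $d_v\ge1$. The entire overhead of the reduction is then $O\big(\sum_vd_v(\log n)/n\big)$, for every distribution.

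## 7 Discussion

Calibrating a loss to the data distribution adds only a term of order $1/m$, up to logarithms, to the cost of learning. This remains true with multiple labels, multiple parents and arbitrarily rare classes. The risk itself is considerably harder to estimate. In particular, a sample that is too small to rank several annotation systems reliably can be large enough to build one that is nearly as good as the best of them.

Several questions remain. For long, narrow taxonomies, our bounds on the second term differ by a logarithmic factor. Our lower bounds assume that there are no exclusive pairs. The efficient reduction has a larger second term than Theorem 5, and we do not know whether an efficient reduction can match that theorem. Our guarantees hold in expectation and use randomized predictions. They concern the sum of remaining uncertainty and misinformation, whereas [12] reports the Euclidean norm of these two quantities.

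For other structured problems, Lemma 3 marks the reach of the method. Suppose that an output space has three members whose coordinatewise majority is not a member. Under the uniform distribution on those three, with all weights equal to one, every valid prediction is strictly worse than their majority, so the lemma fails. Rankings and matchings are spaces of this kind, and determining the price of calibration for them will require a different argument.
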